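# Weakly Group-Strategyproof Multi-Unit Auctions with Constant-Factor Revenue from One Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether a weakly group-strategyproof (WGSP) multi-unit auction can earn a constant fraction of the optimal revenue from a single sample, when each bidder has many private marginal values. Such a guarantee was known for linear bidders, who have one private parameter. We answer positively when the marginal values are generated by independent regular signals. For decreasing marginal values, our auction earns $1/8$ of the optimal Bayesian revenue, for any number of bidders and units. It is also obviously strategyproof, and under a monotone hazard rate it earns $1/16$ of the optimal welfare. Without decreasing marginal values, a variant earns $1/32$ of the optimal revenue. If marginal values decrease and only truthfulness is required, one sample gives $1/3$ of the optimal dominant-strategy revenue.**

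## I. Introduction

One sample per bidder suffices for approximately optimal revenue in many single-parameter auctions [5], [6]. Deferred-acceptance auctions [2], [3] offer two incentive properties beyond truthfulness: they are WGSP and obviously strategyproof (OSP) [4].

Fotakis, Soumalias and Patsilinakos [1] connect these subjects for $m$ identical units. For linear bidders with regular values, they obtain $1/4$ of the optimal revenue from one sample. For submodular bidders, they use one sample to fix each bidder's bundle and another to price it. Their comparison with the optimal welfare has additive losses and needs sub-Gaussian values, and they mark its extension to regular distributions as flawed.

No analysis can give fixed bundles a constant guarantee for regular distributions. Take $n$ linear bidders whose value per unit exceeds $t$ with probability $1/(1+t)$. Bundles fixed before the bidding earn at most $m$. Offering all units to the first taker at $t$ per unit earns $mn$ as $t\to\infty$.

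We therefore ask whether *some* WGSP auction extends the single-sample guarantee from linear to multi-parameter bidders. The table gives our answer. Every entry uses one sample per bidder.

| Bidders | Incentives | Regular signals | MHR signals |
|---|---|---|---|
| Submodular | WGSP, OSP | $\mathrm{OPT}/8$ | $\mathrm{SW}/16$ |
| General | WGSP, OSP | $\mathrm{OPT}/32$ | |
| Submodular | Truthful | $\mathrm{OPT}_{DS}/3$ | $\mathrm{SW}/4$ |

Here $\mathrm{OPT}$ is the optimal Bayesian revenue, $\mathrm{OPT}_{DS}$ is the optimal dominant-strategy revenue, and $\mathrm{SW}$ is the expected optimal welfare. To our knowledge, these are the first constant-factor revenue guarantees from one sample for WGSP auctions with multi-parameter multi-unit bidders. We do not claim that the constants are optimal. For one bidder and one unit, no deterministic single-sample pricing rule beats $1/2$ [17].

The closest earlier results concern heterogeneous items with independent values. Goldner and Karlin [7] obtain a constant factor for additive bidders with regular values, using entry fees computed from one sample. Cai and Daskalakis [8] learn auctions for richer valuations. For one additive bidder with regular values, Huang [10], improving on [9], proves that a two-bidder second-price auction for the grand bundle earns at least the optimal revenue. His theorem is the case of our Theorem 3.2(a) with independent values and zero prices. We need arbitrary prices and correlated values, and we must also divide a limited supply.

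### A. The setting

There are $n$ independent bidders with quasilinear utilities and $m$ identical units. Bidder $i$ has marginal values $v_{i,1},\dots,v_{i,m}\ge0$, and values $k$ units at $V_i(k)=\sum_{j\le k}v_{i,j}$. She is *submodular* if $v_{i,1}\ge\dots\ge v_{i,m}$. A sample is an independent draw of her whole valuation.

Call a function $g:[0,\infty)^d\to[0,\infty)$ *standard* if it is nondecreasing and $g(cx)\le c\,g(x)$ for all $c\ge1$. Sums, minima, maxima and order statistics of standard functions are standard. We assume throughout that each bidder's marginal values are standard functions of finitely many independent regular variables, her *signals*. The seller knows neither the functions nor the distributions. The model includes:

- independent regular marginal values, as in [1];
- linear bidders with public demands, also as in [1];
- independent regular values sorted in decreasing order;
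- correlated marginal values such as $v_j=X_j+\dots+X_m$ or $v_j=\min(X_1,\dots,X_j)$.

For $m=1$ it contains the quasi-regular distributions studied in [14].

The seller's coins are drawn before the bidding, and our incentive guarantees hold for every realization of the coins and samples. We prove WGSP and OSP directly, and do not claim that our auctions fit the formal deferred-acceptance definition of [3].

### B. The main ideas

Our auctions use two-part tariffs, following [11], [12], [7]. A bidder pays for each unit, and also pays an entry fee equal to the surplus of her own sample.

The proof has two parts. The first bounds what any mechanism can collect from one bidder, in terms of a tariff and the value of the units that the tariff leaves unsold. It constructs virtual values in the spirit of [13], using a covariance identity.

The second part divides the supply. The unit price is a random one of the $m$ highest sampled marginal values. For $m=1$ this is the threshold of [15], and a related randomization over marginal values is used for welfare in [16]. This price leaves half the supply available on average, and its revenue pays for the unsold units of the first part. A leave-two-out quota then lets one sample set both the prices and the fees.

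## II. Preliminaries

A nonnegative variable is *regular* if it has the law of $x(q)$, where $q$ is uniform on $(0,1)$, $x$ is nonincreasing, and $q\,x(q)$ is concave. It has a *monotone hazard rate* (MHR) if $\Pr[X\ge t]$ is log-concave. MHR variables are regular.

The benchmark $\mathrm{OPT}$ ranges over all randomized, Bayesian incentive compatible, interim individually rational mechanisms. For $\mathrm{OPT}_{DS}$, both constraints must hold for every profile of the other bidders, in expectation over the mechanism's coins.

**Ties.** The seller gives every bidder and every sampled valuation an independent uniform *tag* in $[0,1]$. Marginal values and surpluses inherit the tag of their valuation, and a price copied from a marginal value keeps its tag. The order $\succ$ compares values first and tags second. Equal marginal values of one valuation are ranked by index. Every order statistic of an empty collection is $0$, with tag $-1$.

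**Lemma 2.1:** A bidder's marginal values can be written as $v_j=g_j(Y)$, where $Y_1,\dots,Y_d$ are independent with distribution function $L(y)=e^y/(1+e^y)$, each $g_j$ is nondecreasing, and
$$g_j(y+t\mathbf 1)\le e^t g_j(y)\qquad(t\ge0).\tag{1}$$
Consequently $g_j$ is locally Lipschitz, $\sum_e\partial_e g_j\le g_j$ almost everywhere, and $\Pr[v_j>t]=O(1/t)$.

*Proof.* Write a signal as $x(q)$ with $q=1/(1+e^y)$. Then $e^{-y}x(q)=q\,x(q)/(1-q)$. This is nondecreasing in $q$, because $q\,x(q)$ is concave and nonnegative. So raising $y$ by $t$ multiplies the signal by at most $e^t$, and composing with a standard function gives (1).

Monotonicity and (1) give $g_j(y')\le e^{\|y'-y\|_\infty}g_j(y)$ and $g_j(y)\le g_j(0)\max(1,\max_e e^{y_e})$. These imply the Lipschitz and tail bounds. Differentiating (1) at $t=0$ gives the remaining claim. □

A mechanism is *serial* if it visits the bidders in an order fixed before the bidding, shows each a menu that depends on no bids except earlier ones, and gives her a best option according to her bid. Every menu allows buying nothing for free.

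**Lemma 2.2:** A serial mechanism is individually rational, WGSP and OSP.

*Proof.* The free option gives individual rationality. A bidder moves once, and that move determines her outcome, so truthful bidding is obviously dominant. The earliest member of a coalition faces the same menu whether or not the coalition deviates, so she cannot strictly gain. □

**Tariffs.** Fix a quota $r\le m$ and tagged prices $p_1,\dots,p_r$. For a bidder with marginal values $v$, put
$$S=\{j\le r:v_j\succ p_j\},\qquad P=\sum_{j\in S}p_j,\qquad T=\sum_{j\le r}(v_j-p_j)^+.$$
Let $T'$ be the same surplus computed from her sample. If $T\succ T'$, she receives $|S|$ units and pays $P+T'$. Otherwise she receives and pays nothing. Let $R$ be her expected payment.

For a submodular bidder and nondecreasing prices, $S$ is a prefix. The outcome is then a best option in the menu that offers $k\le r$ units for $T'+p_1+\dots+p_k$, or nothing for free.

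Let $\xi$ be her tag and let $H=\Pr[T\succ T'\mid Y,\xi]$. Then $H$ is uniform on $[0,1]$, and both $H$ and $P$ are nondecreasing in $(Y,\xi)$. We use Harris's inequality [18]: bounded nondecreasing functions of independent real variables have nonnegative covariance.

**Lemma 2.3:** $R=\frac12\mathbb E\min(T,T')+\mathbb E[HP]\ge\frac12\big(\mathbb E\min(T,T')+\mathbb EP\big)$.

*Proof.* By symmetry, $\mathbb E[T'\mathbf 1\{T\succ T'\}]=\frac12\mathbb E\min(T,T')$. Harris's inequality gives $\mathbb E[HP]\ge\frac12\mathbb EP$. □

## III. One Bidder - Bounding the Optimal Revenue

This section concerns one bidder, who need not be submodular.

### A. A covariance identity

The next lemma combines the coordinate exchanges familiar from the Efron–Stein inequality with the identity $L'=L(1-L)$. Let $Y'$ be an independent copy of $Y$.

**Lemma 3.1:** Let $T:\mathbb R^d\to\mathbb R$ be continuous and nondecreasing, and put $\sigma=\operatorname{sign}(T(Y)-T(Y'))$. There are functions $\pi_e:\mathbb R^d\to[0,1]$ such that, for every bounded Lipschitz $w$,
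$$\tfrac12\,\mathbb E\big[\sigma\,(w(Y)-w(Y'))\big]=\sum_{e=1}^d\mathbb E\big[\pi_e(Y)\,\partial_ew(Y)\big].\tag{2}$$

*Proof.* Let $W^e(t)=(Y_1,\dots,Y_{e-1},t,Y'_{e+1},\dots,Y'_d)$. Telescoping gives
$$w(Y)-w(Y')=\sum_eI_e,\qquad I_e=\int_{Y'_e}^{Y_e}\partial_ew(W^e(t))\,dt.$$
Exchanging $Y_e$ and $Y'_e$ preserves the joint law and negates $I_e$. Let $\sigma^e$ be the value of $\sigma$ after this exchange. Then
$$\tfrac12\mathbb E[\sigma I_e]=\int_{\mathbb R}\mathbb E\Big[\frac{\sigma-\sigma^e}{2}\,\mathbf 1\{Y'_e<t<Y_e\}\,\partial_ew(W^e(t))\Big]dt.$$
When $Y'_e<Y_e$, monotonicity of $T$ gives $(\sigma-\sigma^e)/2\in[0,1]$. The event $Y'_e<t<Y_e$ is independent of $W^e(t)$. Its probability is $L(t)(1-L(t))$, which is the density of $Y_e$ at $t$. Hence (2) holds with
$$\pi_e(y)=\mathbb E\Big[\frac{\sigma-\sigma^e}{2}\ \Big|\ Y'_e<y_e<Y_e,\ W^e(y_e)=y\Big].\qquad\square$$

### B. Revenue bounds

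A *rule* assigns to every $v$ in the support a vector $a(v)\in[0,1]^m$ and a payment $\tau(v)$, such that
$$u(v):=a(v)\cdot v-\tau(v)\ \ge\ \max\{0,\ a(\tilde v)\cdot v-\tau(\tilde v)\}\quad\text{for all }v,\tilde v.$$
Every benchmark mechanism induces a rule, in which $a_j$ is the probability of receiving at least $j$ units. The displayed inequalities imply that $u$ is Lipschitz and that $\tau$ is bounded below.

**Theorem 3.2:** Let $(a,\tau)$ be a rule.

(a) Take a family of subsets of $[m]$ containing $\emptyset$ and $[m]$, with prices $p(A)\ge0$ and $p(\emptyset)=0$. Let $T=\max_A\big(\sum_{j\in A}v_j-p(A)\big)$, and let $T'$ be an independent copy. Let $S$ be a maximizer, chosen as a function of $v$ and the tag, and put $P=p(S)$. Then
$$\mathbb E\tau\le\mathbb E\min(T,T')+\mathbb EP+\mathbb E\sum_{j\notin S}a_jv_j.\tag{3}$$

(b) Every tariff with quota $m$ satisfies
$$\mathbb E\tau+\mathbb EP\le3R+\mathbb E\sum_ja_j\min(v_j,p_j).\tag{4}$$

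*Proof.* The quantities in (b) are those of (a) for the family of all subsets with additive prices. Suppose first that the $g_j$ are bounded, and hence Lipschitz by (1). Apply Lemma 3.1 to $T$, and define
$$b_j=\sum_e\pi_e\,\partial_eg_j,\qquad Q=\sum_{j\in S}b_j.$$
By Lemma 2.1, $0\le b_j\le v_j$ almost surely.

Consider a point $y$ at which $g$, $u\circ g$ and $T$ are differentiable. By incentive compatibility, $y'\mapsto u(g(y'))-a(g(y))\cdot g(y')$ is minimized at $y$. So $\partial_e(u\circ g)=\sum_ja_j\partial_eg_j$. The same argument gives $\partial_eT=\sum_{j\in S}\partial_eg_j$, and therefore $Q=\sum_e\pi_e\partial_eT$.

Take $w=u\circ g$ in (2). Since $u\ge0$, the left side is at most $\mathbb Eu$. The right side is $\mathbb E\sum_ja_jb_j$. Thus
$$\mathbb E\tau\le\mathbb E\sum_ja_j(v_j-b_j).\tag{5}$$
Taking $w=T$ gives $\mathbb EQ=\frac12\mathbb E|T-T'|$, that is,
$$\mathbb E[T-Q]=\mathbb E\min(T,T').\tag{6}$$

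*Part (a).* Since $v_j-b_j\ge0$, the terms of (5) with $j\in S$ sum to at most $T+P-Q$. Every other term is at most $a_jv_j$. Now (6) gives (3).

*Part (b).* For $j\notin S$ we have $a_j(v_j-b_j)\le a_j\min(v_j,p_j)$. For $j\in S$, both $p_j$ and $b_j$ are at most $v_j$, so
$$a_j(v_j-b_j)-a_jp_j\le(v_j-p_j-b_j)^+\le v_j-p_j-b_j+\min(p_j,b_j).$$
Write $C=\mathbb E\sum_ja_j\min(v_j,p_j)$. Summing and using (5) and (6),
$$\mathbb E\tau\le C+\mathbb E\min(T,T')+\mathbb E\min(P,Q).\tag{7}$$

Let $c(x)=\min\{1,(\frac32-2x)^+\}$ on $[0,1]$. We need two properties:

1. $x\,c(x)\le(1-x)/2$, because $(1-x)/2-x(\frac32-2x)=2(x-\frac12)^2$.
2. The function $3x-2+c(x)$ is nondecreasing and has integral zero.

Put $F(t)=\Pr[T\le t]$ and $\psi(t)=\int_0^tc(F(s))\,ds$. When $T$ is not at an atom of its law, $\psi'(T)=c(H)$. At the countably many atoms, $\nabla T$ and $\nabla(\psi\circ T)$ vanish almost surely, since the gradient of a Lipschitz function vanishes almost everywhere on each level set. So (2) with $w=\psi\circ T$, followed by property 1, gives
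$$\mathbb E[c(H)Q]=\tfrac12\mathbb E|\psi(T)-\psi(T')|=\int_0^\infty c(F)F(1-F)\,dt\le\tfrac12\int_0^\infty(1-F)^2dt.$$
The last expression is $\frac12\mathbb E\min(T,T')$.

Property 2 and Harris's inequality give $\mathbb E[(2-c(H))P]\le3\,\mathbb E[HP]$. Substituting $\min(P,Q)\le c(H)Q+(1-c(H))P$ into (7), we obtain
$$\mathbb E\tau+\mathbb EP\le C+\tfrac32\mathbb E\min(T,T')+3\,\mathbb E[HP]=C+3R.$$

*Unbounded values.* Replace $g(y)$ by $g(y\wedge M\mathbf 1)$, where $\wedge$ is the coordinatewise minimum. This map is bounded and nondecreasing, satisfies (1), and takes values in the original support. For each realization, all quantities in (3) and (4) equal their untruncated versions once $M$ is large.

Let $M\to\infty$. Fatou's lemma applies to $\tau$, and monotone convergence applies to $\min(T,T')$. All other terms are bounded in terms of the prices. In particular, $\sum_{j\notin S}v_j\le p([m])$ because $S$ is a maximizer. □

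### C. A welfare bound for MHR signals

**Lemma 3.3:** If the signals are MHR, then for every tariff with quota $m$ and every random $a\in[0,1]^m$,
$$\tfrac12\,\mathbb E[a\cdot v]\le\mathbb E\min(T,T')+\mathbb E\sum_ja_j\min(v_j,p_j).$$

*Proof.* Let $X,X'$ be the signal vectors of the bidder and her sample. Log-concavity gives $\Pr[X_e\ge t]\le\Pr[X_e\ge t/2]^2$, so $2(X\wedge X')$ stochastically dominates $X$. Since each $v_j$ is a standard function of the signals,
$$\mathbb E\sum_j(v_j(X)-2p_j)^+\le2\,\mathbb E\sum_j\big(v_j(X\wedge X')-p_j\big)^+\le2\,\mathbb E\min(T,T').$$
Finally, $a_jv_j\le(v_j-2p_j)^++2a_j\min(v_j,p_j)$. □

## IV. Submodular Bidders - Certified Benchmarks

We now return to $n$ bidders, all submodular. Let $N(t)$ count the marginal values in the profile that exceed $t$, and put
$$\theta(t)=\frac{\mathbb E\min(m,N(t))}{m},\qquad\Gamma=m\int_0^\infty\theta(t)^2\,dt.$$
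The tail bound in Lemma 2.1 shows that $\Gamma$ is finite. For a tagged price $z$, let $D_i(z)=|\{j:v_{i,j}\succ z\}|$. Let $\Delta_i(z)$ be the value of $\mathbb E\min(T,T')+\mathbb EP$ when bidder $i$ faces quota $m$ and all prices equal $z$.

Call numbers $B_1,\dots,B_n$ *certified* if there are nonnegative nondecreasing functions $C_i$ on $[0,\infty)$ such that, for every $z$,
$$B_i\le\Delta_i(z)+C_i(z)\quad\text{for all }i,\tag{C1}$$
$$\sum_iC_i(z)\le m\int_0^z\theta(t)\,dt.\tag{C2}$$

**Lemma 4.1:** The bidders' expected payments in any Bayesian incentive compatible, interim individually rational mechanism are certified. With MHR signals, so are the halves of their expected values in the welfare-maximizing allocation.

*Proof.* Let $k_i$ be the number of units that bidder $i$ receives, and put
$$C_i(z)=\mathbb E\sum_{j\le k_i}\min(v_{i,j},z).$$
For payments, (C1) follows from (3), since $v_{i,j}\le z$ outside $S$. For welfare, it follows from Lemma 3.3. At most $\min(m,N(t))$ allocated marginal values exceed $t$. Integrating over $t\in[0,z]$ gives (C2). □

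This completes the first part of the proof.

## V. Submodular Bidders - Collecting a Certified Benchmark

### A. Two samples

We begin with a simpler auction. It uses two sample profiles $s,s'$, works in any fixed order, and needs to observe only purchases.

**Algorithm 1** Two-Sample Tariff Auction

1. Draw $J$ uniformly from $[m]$. Let $\lambda$ be the $J$-th highest marginal value in $s$. Toss a fair coin.
2. On heads, let each bidder in turn buy from the remaining supply at $\lambda$ per unit.
3. On tails, offer each bidder in turn the tariff with unit price $\lambda$, quota equal to the remaining supply, and fee computed from $s'_i$.

**Lemma 5.1:** On heads, the expected number of units sold is $m/2$ and the expected revenue is $\Gamma/2$. Moreover, (C2) implies $\sum_i\mathbb EC_i(\lambda)\le\Gamma$.

*Proof.* By construction, $\Pr[\lambda>t]=\theta(t)$. Let $\lambda'$ be the $J'$-th highest marginal value in the true profile, for an independent uniform $J'\in[m]$. The number of units sold is
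$$\min\Big(m,\sum_iD_i(\lambda)\Big)=m\Pr_{J'}[\lambda'\succ\lambda].$$
The tagged prices $\lambda,\lambda'$ are independent, identically distributed and almost surely distinct. So expected sales are $m/2$, and expected revenue is $\frac m2\mathbb E\min(\lambda,\lambda')=\Gamma/2$. For the last claim, take expectations in (C2) at $z=\lambda$. □

**Lemma 5.2:** Let $B_1,\dots,B_n$ be certified. Suppose each bidder $i$ faces a tariff with a random quota $r_i\le m$ and a random unit price $\lambda_i\le\lambda$, where:

- $(r_i,\lambda_i)$ is independent of her valuation, her fee sample and their tags, taken together;
- $\mathbb Er_i\ge m/2$.

Then the expected revenue is at least $\frac14\sum_iB_i-\frac12\Gamma$.

*Proof.* Condition on $(r_i,\lambda_i)$. Marginal values decrease, so lowering the quota from $m$ to $r_i$ preserves at least an $r_i/m$ fraction of each of $T$, $T'$ and $P$. By Lemma 2.3 and (C1), bidder $i$ pays in expectation at least
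$$\frac{r_i}{2m}\Delta_i(\lambda_i)\ge\frac{r_i}{2m}B_i-\frac12C_i(\lambda_i).$$
If $B_i\ge0$, her unconditional expected payment is therefore at least $\frac14B_i-\frac12\mathbb EC_i(\lambda)$. If $B_i<0$, this bound is trivial. Sum over $i$ and apply Lemma 5.1. □

**Theorem 5.3:** Algorithm 1 earns at least $\frac18\sum_iB_i$ for all certified $B_1,\dots,B_n$.

*Proof.* On tails, at most $\min(m,\sum_\ell D_\ell(\lambda))$ units are sold. So $\mathbb Er_i\ge m/2$ by Lemma 5.1. Bidder $i$'s quota and price depend on neither $v_i$ nor $s'_i$, so Lemma 5.2 applies. Averaging its bound with the revenue $\Gamma/2$ on heads gives the claim. □

### B. A single sample

Reusing $s_i$ for the fee would break the independence in Lemma 5.2. The sample $s_i$ affects bidder $i$'s price. It also affects the prices of earlier bidders, and hence the supply they leave to her. We remove both effects by reserving for the earlier bidders what they would demand if $s_i$ were deleted.

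**Algorithm 2** Single-Sample Tariff Auction

1. Draw $J$ uniformly from $[m]$. Let $\lambda$, $\lambda_i$ and $\lambda_{i\ell}$ be the $J$-th highest marginal values in $s$, in $s$ without $s_i$, and in $s$ without $s_i$ and $s_\ell$, respectively. Toss a fair coin.
2. On heads, let each bidder in turn buy from the remaining supply at $\lambda$ per unit.
3. On tails, visit the bidders in the order $1,\dots,n$ or its reverse, with equal probability. Offer bidder $i$ the tariff with unit price $\lambda_i$, fee computed from $s_i$, and quota
$$r_i=\Big(m-\sum_{\ell\text{ before }i}D_\ell(\lambda_{i\ell})\Big)^+,$$
where $D_\ell$ is computed from bidder $\ell$'s bid.

**Lemma 5.4:** Algorithm 2 is feasible, and $\mathbb Er_i\ge m/2$ for every $i$.

*Proof.* Deleting a sample cannot raise a price. So on tails, bidder $\ell$ receives at most $D_\ell(\lambda_\ell)\le D_\ell(\lambda_{i\ell})$ units. By induction, $r_i$ never exceeds the remaining supply.

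Each $\ell\ne i$ precedes $i$ with probability $1/2$, independently of the valuations, samples, tags and $J$. It therefore suffices to show
$$\sum_{\ell\ne i}\mathbb ED_\ell(\lambda_{i\ell})\le m.\tag{8}$$
The price $\lambda_{i\ell}$ does not involve bidder $\ell$. So each expectation is unchanged if we replace $v_\ell$ by $s_\ell$.

Make this replacement and fix $s_{-i}$ with its tags. Suppose a marginal value of $s_\ell$ ranks below exactly $K$ marginal values of the other valuations in $s_{-i}$. It beats $\lambda_{i\ell}$ exactly when $J>K$, which has probability $(1-K/m)^+$.

Scan the marginal values of $s_{-i}$ from highest to lowest, and let $d_h$ count those already scanned from $s_h$. The potential $m\prod_{h\ne i}(1-d_h/m)$ starts at $m$ and stays nonnegative. Scanning the marginal value above lowers it by
$$\prod_{h\ne i,\ell}\Big(1-\frac{d_h}m\Big)\ge\Big(1-\frac Km\Big)^+.$$
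Summing over the scan proves (8). □

**Theorem 5.5:** Algorithm 2 earns at least $\frac18\sum_iB_i$ for all certified $B_1,\dots,B_n$.

*Proof.* The pair $(r_i,\lambda_i)$ is determined by $J$, the order, and the tagged profiles $v_{-i}$ and $s_{-i}$. Also $\lambda_i\le\lambda$. By Lemmas 5.2 and 5.4, tails earns at least $\frac14\sum_iB_i-\frac12\Gamma$. By Lemma 5.1, heads earns $\frac12\Gamma$. □

## VI. Combining the Two Parts

**Theorem 6.1:** For submodular bidders with regular signals, Algorithm 2 is individually rational, WGSP and OSP. It uses one sample per bidder and has expected revenue at least $\mathrm{OPT}/8$. If the signals are MHR, its expected revenue is also at least $\mathrm{SW}/16$.

*Proof.* For every realization of the coins and samples the auction is serial, so Lemma 2.2 applies. The revenue bounds follow from Lemma 4.1 and Theorem 5.5. □

## VII. General Bidders - Single Sample

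Independent marginal values can decrease almost surely only if their supports are ordered. To cover every product of regular distributions, we now drop submodularity. Units may then be complements.

Assume $m\ge2$, since Theorem 6.1 covers $m=1$, and put $h=\lceil m/2\rceil$. Let $\hat V_i$ be the least concave majorant of $V_i$ on $\{0,\dots,h\}$. Its marginal values are
$$\hat v_{i,j}=\min_{1\le\alpha\le j}\ \max_{j\le\beta\le h}\ \frac{v_{i,\alpha}+\dots+v_{i,\beta}}{\beta-\alpha+1},$$
so they are standard functions of the signals. We define two markets with submodular bidders:

- The *small market* has $h$ units and valuations $\hat V_i$.
- The *large market* has one unit, representing the whole supply, and values $V_i(m)$.

**Algorithm 3** Auction for General Bidders

1. With probability $1/2$, run Algorithm 2 in the large market.
2. Otherwise, run it in the small market with two changes. On heads, let each bidder buy up to $h$ units if fewer than $h$ have been sold, and none otherwise. On tails, raise every positive quota to $h$.

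**Theorem 7.1:** For bidders with regular signals, not necessarily submodular, Algorithm 3 is individually rational, WGSP and OSP, and earns at least $\mathrm{OPT}/32$ from one sample per bidder.

*Proof.* Step 2 sells at most $(h-1)+h\le m$ units. At a uniform price $z$, the demand $k_s$ of $\hat V_i$ is an endpoint or a breakpoint of $\hat V_i$. Hence $V_i(k_s)=\hat V_i(k_s)$, and $k_s$ also maximizes $V_i(k)-zk$ over $k\le h$. So the auction is feasible and serial.

The changes in step 2 cannot reduce sales on heads, and they preserve the hypotheses of Lemma 5.2. Thus each step earns $1/8$ of any certified total in its market.

Fix a benchmark mechanism and a bidder, who receives $k$ units and pays $\tau$ in it. Let $T_s,P_s,\Delta^s$ refer to price $z$ in the small market. Let $T_l,P_l,\Delta^l$ refer to price $z_0$ in the large market. Apply Theorem 3.2(a) with price $jz$ for each prefix $[j]$ with $j\le h$, and price $z_0$ for $[m]$. Then $T=\max(T_s,T_l)$. Choose $S=[k_s]$ if $T_s\ge T_l$, and $S=[m]$ otherwise.

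We have $P\le P_s+P_l$. Integrating $\Pr[T>t]^2\le2\Pr[T_s>t]^2+2\Pr[T_l>t]^2$ gives
$$\mathbb E\min(T,T')+\mathbb EP\le2\Delta^s(z)+2\Delta^l(z_0).$$

The last term of (3) is the expectation of $(V(k)-V(|S|))^+$. This quantity vanishes if $S=[m]$. Otherwise there are two cases:

- If $k\le h$, it is at most $(\hat V(k)-\hat V(k_s))^+\le\sum_{j\le k}\min(\hat v_j,z)$.
- If $k>h$, it is at most $\min(V(m),z_0)$, because $V(m)-z_0\le T_s\le V(k_s)$.

Define
$$C^s(z)=\tfrac12\mathbb E\Big[\mathbf 1\{k\le h\}\sum_{j\le k}\min(\hat v_j,z)\Big],\qquad C^l(z_0)=\mathbb E\big[\mathbf 1\{k>h\}\min(V(m),z_0)\big].$$
We have shown that, for all $z$ and $z_0$,
$$\mathbb E\tau\le2\big[\Delta^s(z)+C^s(z)\big]+2\big[\Delta^l(z_0)+C^l(z_0)\big].$$

Let $B_i^s$ and $B_i^l$ be the infima of the two brackets for bidder $i$. They satisfy (C1) by definition. Condition (C2) holds in the small market because $m/2\le h$. It holds in the large market because at most one bidder receives more than $h$ units. So the auction earns at least
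$$\frac1{16}\sum_i(B_i^s+B_i^l)\ge\frac1{32}\sum_i\mathbb E\tau_i.\qquad\square$$

## VIII. Submodular Bidders - Truthfulness Alone

If group-strategyproofness is not required, the other bids can set the prices. No rationing is then needed.

**Algorithm 4** VCG with Sample Fees

1. Let $p_{i,j}$ be the $(m+1-j)$-th highest marginal value bid by the bidders other than $i$.
2. Give bidder $i$ the outcome of the tariff with quota $m$, prices $p_{i,1},\dots,p_{i,m}$, and fee computed from $s_i$.

The prices are nondecreasing and do not depend on her bid, so the auction is truthful and individually rational. Also, $v_{i,j}\succ p_{i,j}$ exactly when $v_{i,j}$ is among the $m$ highest marginal values. So her demanded set is $[k_i^*]$, where $k^*$ is a welfare-maximizing allocation of all $m$ units. In particular the auction is feasible.

**Lemma 8.1:** For every profile and every feasible allocation $k$,
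$$\sum_i\sum_{j\le k_i}\min(v_{i,j},p_{i,j})\le\sum_iP_i.$$

*Proof.* Cancel the terms with $j\le\min(k_i,k_i^*)$. What remains on the left are marginal values that lose in $k^*$ and belong to bidders with $k_i>k_i^*$. There are at most $\sum_i\delta_i$ of them, where $\delta_i=(k_i^*-k_i)^+$.

Distribute them among the bidders with $\delta_i>0$, giving at most $\delta_i$ to bidder $i$. None of the values she is given is her own. Her remaining terms on the right are the $\delta_i$ highest losing marginal values of the other bidders, so they cover her share. □

**Theorem 8.2:** For submodular bidders with regular signals, Algorithm 4 earns at least $\mathrm{OPT}_{DS}/3$. With MHR signals it earns at least $\mathrm{SW}/4$, and this second constant is tight for the auction.

*Proof.* Each $P_i$ is at most $m$ times the second largest of $v_{1,1},\dots,v_{n,1}$, taken as $0$ if $n=1$. By Lemma 2.1 and independence, this has tail $O(1/t^2)$, so $\mathbb EP_i<\infty$.

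Fix a dominant-strategy benchmark with allocation $k$ and payments $\tau_i$. For fixed $v_{-i}$ it induces a rule for bidder $i$. Apply (4), average over the other bidders, and sum. Writing $\mathrm{Rev}$ for the expected revenue of Algorithm 4,
$$\sum_i\mathbb E\tau_i+\sum_i\mathbb EP_i\le3\,\mathrm{Rev}+\mathbb E\sum_i\sum_{j\le k_i}\min(v_{i,j},p_{i,j}).$$
Lemma 8.1 gives the first claim.

For MHR signals, apply Lemma 3.3 to $k^*$ in the same way. With Lemma 2.3, this gives
$$\tfrac12\mathrm{SW}\le\sum_i\big(\mathbb E\min(T_i,T_i')+\mathbb EP_i\big)\le2\,\mathrm{Rev}.$$
Equality holds for one unit and one bidder with an exponential value. □

*Remark:* The same proof covers additive bidders over heterogeneous items with independent regular values. Let $p_{i,j}$ be the highest competing bid on item $j$, and allocate the set $S$ itself. Lemma 2.3 and Section III never use an ordering of the values. Lemma 8.1 holds item by item, since $\min(v_{i,j},p_{i,j})$ is at most the second-highest bid. So one sample also gives $\mathrm{OPT}_{DS}/3$ in the setting of [7].

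## IX. References

1) D. Fotakis, E. Soumalias, P. Patsilinakos - Working Paper on Revenue Maximization in Generalized Deferred-Acceptance Auctions.
2) P. Milgrom, I. Segal - Deferred-Acceptance Auctions and Radio Spectrum Reallocation. EC 2014.
3) V. Gkatzelis, E. Markakis, T. Roughgarden - Deferred-Acceptance Auctions for Multiple Levels of Service. EC 2017.
4) S. Li - Obviously Strategy-Proof Mechanisms. American Economic Review, 2017.
5) P. Dhangwatnotai, T. Roughgarden, Q. Yan - Revenue Maximization with a Single Sample. Games and Economic Behavior, 2015.
6) J. Hartline, T. Roughgarden - Simple versus Optimal Mechanisms. EC 2009.
7) K. Goldner, A. Karlin - A Prior-Independent Revenue-Maximizing Auction for Multiple Additive Bidders. WINE 2016.
8) Y. Cai, C. Daskalakis - Learning Multi-item Auctions with (or without) Samples. FOCS 2017.
9) H. Beyhaghi, L. Cai, Y. Feng, Y. Li, S. M. Weinberg - Competition Complexity in Multi-Item Auctions: Beyond VCG and Regularity. arXiv:2506.09291.
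10) Y. Huang - A Bulow–Klemperer Theorem for Bundling and Improved Approximation Bounds for Simple Auctions. arXiv:2610.24973.
11) A. C.-C. Yao - An n-to-1 Bidder Reduction for Multi-item Auctions and its Applications. SODA 2015.
12) S. Chawla, J. B. Miller - Mechanism Design for Subadditive Agents via an Ex-Ante Relaxation. EC 2016.
13) Y. Cai, N. Devanur, S. M. Weinberg - A Duality Based Unified Approach to Bayesian Mechanism Design. STOC 2016.
14) Y. Feng, Y. Jin - Beyond Regularity: Simple versus Optimal Mechanisms, Revisited. arXiv:2411.03583.
15) A. Rubinstein, J. Z. Wang, S. M. Weinberg - Optimal Single-Choice Prophet Inequalities from Samples. ITCS 2020.
16) S. Chawla, T. Dang - Single-Sample Prophet Inequalities: A Combinatorial to Single-Item Reduction. arXiv:2610.03660.
17) Z. Huang, Y. Mansour, T. Roughgarden - Making the Most of Your Samples. SIAM Journal on Computing, 2018.
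18) J. Esary, F. Proschan, D. Walkup - Association of Random Variables, with Applications. Annals of Mathematical Statistics, 1967.
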